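\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Rademacher Complexity Bounds for $k$-Fold Maxima\\ and Other Losses of $k$ Linear Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case Rademacher complexity of a Euclidean ball of predictors with $k$ linear scores, composed with losses that are Lipschitz in the supremum norm. Earlier dimension-free bounds lose either a power of $k$ or a power of $\log n$, where $n$ is the sample size. For convex losses, with no smoothness assumption, we show that the rate is $\sqrt{\log(k)/n}$. Unlike in the scalar contraction principle, convexity matters. For nonconvex losses and $\log^2 n\le k\le n$, the rate is $\log(k)/\sqrt n$ when the scores share one feature vector, and $\sqrt{\log(k)\log(n)/n}$ in general. As consequences, both the Rademacher complexity of $k$-fold maxima of hyperplanes and the uniform deviation of $k$-means in Hilbert space have order $\sqrt{k\log(k)/n}$. The proofs rest on a new martingale decomposition of a bounded random vector, which has small entropy and a sub-Gaussian weighted square function in every direction.
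\end{abstract}

\section{Introduction}

Many learning methods compute $k$ linear scores for each example and pass them through a loss. Uniform convergence for such a method is governed by the Rademacher complexity
\begin{align}\label{eq:rad}
\Rad\coloneqq\frac1n E\sup_{\|w\|\le1}\sum_{i=1}^n\sigma_i\,\phi_i\big(\ip{w}{a_{i1}},\dots,\ip{w}{a_{ik}}\big)\,,
\end{align}
where the $\sigma_i$ are independent uniform signs, the $a_{ij}$ are feature vectors, and $\|\cdot\|$ is the Euclidean norm. Instances include multiclass support vector machines \cite{CS,Lei}, structured prediction \cite{Cortes,Mustafa}, polyhedral classifiers \cite{AK}, $k$-means clustering \cite{BDL,FMN}, and adversarial training against $k$ perturbations \cite{AKM}. In each of these the loss is built from a maximum over the scores, and so it is Lipschitz in the supremum norm.

For $k=1$ the contraction principle \cite{LT} gives the sharp rate $n^{-1/2}$. For larger $k$, two kinds of dimension-free bound are available. Vector contraction gives $\sqrt{k/n}$ \cite{Maurer,Cortes}. Covering numbers give $n^{-1/2}$ times powers of both $\log k$ and $\log n$ \cite{Lei,Mustafa}. To our knowledge the true order of \eqref{eq:rad} has remained open, even when every $\phi_i$ is the maximum. In particular, it was not known whether the rate $n^{-1/2}$ is compatible with a logarithmic dependence on $k$.

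We settle this question. Our contributions are as follows.
\begin{enumerate}
\item For convex losses we prove $\Rad\le C\sqrt{\log(k)/n}$. This is a case of a bound for arbitrary convex functions in terms of the Gaussian widths of their sets of subgradients; see Theorem \ref{thm:convex}.
\item For nonconvex losses we find two larger rates, according to whether the scores share a feature vector, and we prove matching lower bounds for all three rates; see Theorem \ref{thm:nonconvex}. In general a factor $\sqrt{\log n}$ is unavoidable.
\item We obtain sharp rates for maxima of hyperplanes and for the uniform deviation of $k$-means (Section \ref{sec:examples}), and a bound for optimal-transport robust training that is free of both the dimension and the radius (Theorem \ref{thm:dro}).
\end{enumerate}

\subsection{Comparison with Related Works}

For losses that are Lipschitz in the supremum norm, Lei, Dogan, Zhou and Kloft \cite{Lei} bound the multiclass case of \eqref{eq:rad} by $O(\log^{3/2}(nk)/\sqrt n)$, and \cite{Mustafa} extends this approach to structured outputs. Foster and Rakhlin \cite{FR} prove a contraction inequality for general classes, also with powers of $\log n$. For maxima of $k$ hyperplanes, the rate $\sqrt{k\log(k)/n}$ goes back to a note of Kontorovich \cite{K}; the published bound of Attias and Kontorovich \cite{AK} has additional powers of $\log n$. For $k$-means in Hilbert space, the bound $k/\sqrt n$ of \cite{BDL} was improved to $\sqrt{k/n}$ times logarithmic factors in \cite{FMN}, and to $\log(n/k)\sqrt{k\log(k)/n}$ by Appert and Catoni \cite{AC}.

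These factors of $\log n$ come from summing over scales. The dual Sudakov inequality \cite{LT} bounds the empirical $L^2$ metric entropy of the class in \eqref{eq:rad} by $C\epsilon^{-2}\log k$, so each of about $\log n$ dyadic scales contributes $\sqrt{\log(k)/n}$ to Dudley's integral. This entropy estimate holds with or without convexity. By Theorem \ref{thm:nonconvex}, no argument that uses only this estimate can give the convex rate.

Our proof builds on several known ideas. Chaining with the information carried by a sample-dependent predictor is due to Asadi, Abbe and Verd\'u \cite{AAV}. Gaining square summability over scales from the convexity of the index set underlies Talagrand's ellipsoid theorem \cite{Tal} and van Handel's interpolation method \cite{vH}. Decompositions of a measure into concentrated pieces at a small entropy cost appear in work of Austin \cite{Austin} and Eldan \cite{Eldan}. Bounding the variance of a convex function by one-sided differences is standard \cite{BLM}. The new ingredient is a metric that adapts to the earlier increments of the chain. It makes the errors in each fixed direction summable over all scales, with exponential tails.

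\section{Background and Main Results}

\subsection{Background}

We write $C,c$ for positive universal constants whose values may change from line to line. Throughout, $n,k\ge2$. We work in $\R^D$, and no bound depends on $D$. Since \eqref{eq:rad} depends only on the span of the $a_{ij}$, the results on \eqref{eq:rad} hold in any Hilbert space.

\begin{assumption}\label{assump}
In \eqref{eq:rad}, $\|a_{ij}\|\le1$ for all $i,j$, and $|\phi_i(u)-\phi_i(u')|\le\|u-u'\|_\infty$ for all $i$ and all $u,u'\in\R^k$.
\end{assumption}

We say that the features are \emph{shared} if $\R^D=\R^k\otimes\R^d$ and $a_{ij}=e_j\otimes x_i$. This is the usual multiclass model: $w=(w_1,\dots,w_k)$, the scores are $\ip{w_j}{x_i}$, and $\|w\|$ is the Frobenius norm.

For a partition $\cP$ of a finite probability space, $H(\cP)$ is its Shannon entropy in nats, and $\cP\vee\cQ$ is the common refinement of two partitions. A \emph{filtration} is a sequence of successively finer partitions $(\cP_l)_{l\ge0}$ with $\cP_0$ trivial. We write $E_l$ for conditional expectation given $\cP_l$.

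We use $\preceq$ for the positive semidefinite order. Inversion reverses this order on positive definite matrices, and $0\preceq A\preceq B$ implies $A^{1/4}\preceq B^{1/4}$ (the L\"owner--Heinz inequality).

The Gaussian width of a bounded set $A\subset\R^D$ is $\gamma(A)\coloneqq E\sup_{a\in A}|\ip{G}{a}|$, where $G$ is standard Gaussian. The following form of Talagrand's comparison inequality \cite{Tal}, \cite[Section 8.6]{Ver} is needed only for the statement involving $\gamma$.

\begin{proposition}\label{prop:tal}
Let $(Y_a)_{a\in A\cup\{0\}}$ be a separable process with $Y_0=0$ and $E\exp\big((Y_a-Y_b)^2/\|a-b\|^2\big)\le2$ for all $a\ne b$. Then $E\sup_{a\in A}Y_a^2\le C\gamma(A)^2$.
\end{proposition}

\subsection{Summary of the Main Results}

Let $m\coloneqq\min\{k,\lceil\log_2n\rceil\}$. Theorems \ref{thm:convex} and \ref{thm:nonconvex} show that, for $k\le2^{\sqrt n}$, the supremum of $\sqrt n\,\Rad$ under Assumption \ref{assump} has the following order. The upper bounds hold for every $k$.
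\begin{center}
\begin{tabular}{lcc}
\toprule
 & Shared features & General features\\
\midrule
Convex losses & $\sqrt{\log k}$ & $\sqrt{\log k}$\\[3pt]
All losses & $\sqrt{\log k\cdot\log\min\{k,n\}}$ & $\sqrt{m\log(ek/m)}$\\
\bottomrule
\end{tabular}
\end{center}

To prove the upper bounds we regard the maximizer $w$ in \eqref{eq:rad} as a random vector and reveal it gradually. We construct a filtration with $\sum_l4^{-l}H(\cP_l)\le C$ such that, for every unit vector $a$,
\begin{align}\label{eq:idea}
E\exp\Big(c\sum_{l\ge0}4^l\ip{a}{w-E_lw}^2\Big)\le2\,.
\end{align}
The whole sum in \eqref{eq:idea} thus obeys the bound that one would expect for a single term. For a convex loss, one subgradient at $w$ controls the error at all scales. The maximum over the $k$ scores can then be taken outside the sum, and its cost $\log k$ is paid once. A nonconvex loss can use a different score at each scale, which accounts for the second row of the table.

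\section{Rademacher Bounds for Convex Losses}

We begin with the chaining inequality that all of our upper bounds use. It is a version of the method of \cite{AAV}.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be uniform on $\{\pm1\}^n$, let $(\cP_l)$ be a filtration of $\{\pm1\}^n$, and let $f:\{\pm1\}^n\to\R^n$. Put $V_l\coloneqq E\|f-E_lf\|^2$. Then, for every $L\ge1$,
\begin{align}\label{eq:chain}
E\ip{\sigma}{f}\le\Big(8\sum_{l\ge1}4^{-l}H(\cP_l)\Big)^{1/2}\Big(\sum_{l=0}^{L-1}4^lV_l\Big)^{1/2}+\sqrt{nV_L}\,.
\end{align}
\end{lemma}
\begin{remark}
If $\sum_l4^lV_l<\infty$, then we may let $L\to\infty$ and drop the last term.
\end{remark}
\begin{proof}
Let $B$ be a cell of $\cP_l$ and $\mu=E[\sigma|B]$. By Jensen's inequality,
\[
e^{\|\mu\|^2}\le E[e^{\ip{\mu}{\sigma}}|B]\le e^{\|\mu\|^2/2}/P(B)\,.
\]
Hence $E\|E_l\sigma\|^2\le2H(\cP_l)$. Since $E\ip{\sigma}{E_0f}=0$ and $E\|E_lf-E_{l-1}f\|^2\le V_{l-1}$,
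\begin{align*}
E\ip{\sigma}{f}&=\sum_{l=1}^LE\ip{E_l\sigma}{E_lf-E_{l-1}f}+E\ip{\sigma}{f-E_Lf}\\
&\le\sum_{l=1}^L\sqrt{2H(\cP_l)V_{l-1}}+\sqrt{nV_L}\,.
\end{align*}
The Cauchy--Schwarz inequality gives \eqref{eq:chain}.
\end{proof}

Each step of our filtration will split the current cells into sub-Gaussian pieces. The next lemma pays for the entropy of such a split with the variance that it explains.

\begin{lemma}\label{lem:cells}
Let $v$ be a random vector in $\R^D$ on a finite probability space, and let $M$ be positive definite. There is a partition $\cP$ such that $\bar v\coloneqq E[v|\cP]$ satisfies
\begin{align*}
H(\cP)&\le E\big[(\bar v-Ev)^\top M(\bar v-Ev)\big]\,,\\
E\big[|\ip{a}{v-\bar v}|^p\,\big|\,\cP\big]^{1/p}&\le C\sqrt p\,(a^\top M^{-1}a)^{1/2}\qquad\text{for all }a\in\R^D,\ p\ge2\,.
\end{align*}
\end{lemma}
\begin{proof}
Replacing $v$ by $M^{1/2}v$, we may assume $M=I$. Choose $\cP$ to maximize $E\|\bar v-Ev\|^2-H(\cP)$. The trivial partition has value zero, which proves the first claim.

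Fix a cell $B$, a unit vector $a$ and $t>0$. Let $q$ be the conditional probability, given $B$, of the event $\{\ip{a}{v-\bar v}\ge t\}$. Then $q<1$, because $v-\bar v$ has conditional mean zero. If $q>0$, split $B$ along this event. This increases $E\|\bar v-Ev\|^2$ by at least $P(B)qt^2$, and it increases the entropy by
\[
P(B)\Big(q\log\frac1q+(1-q)\log\frac1{1-q}\Big)\le P(B)\,q\log\frac eq\,.
\]
By maximality, $q\le e^{1-t^2}$. The same holds for $-a$, and integrating the tail gives the moment bound.
\end{proof}

We now iterate Lemma \ref{lem:cells}. At step $l$ we ask for accuracy $2^{-l}$ in every direction, and for higher accuracy in the directions in which earlier increments had variance. The map $\Phi$ below is the identity except in Section \ref{sec:shared}. The partitions $\cQ_l$ are trivial except in Section \ref{sec:dro}.

\begin{lemma}\label{lem:filtration}
Let $w$ be a random vector in $\R^D$ on a finite probability space, with $\|w\|\le1$. Let $\cQ_1,\cQ_2,\dots$ be partitions. Let $\Phi$ be a linear map on symmetric matrices that preserves the trace and positive semidefiniteness, with $\Phi(I)=I$. Given a filtration, define $w_l\coloneqq E_lw$, $K_0\coloneqq0$ and, for $l\ge1$,
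\begin{align}\label{eq:K}
\xi_l\coloneqq2^l(w_l-w_{l-1})\,,\qquad T_l\coloneqq E_{l-1}[\xi_l\xi_l^\top]\,,\qquad K_l\coloneqq2K_{l-1}+\Phi(T_l)\,.
\end{align}
There is a filtration such that $\cP_l$ refines $\cQ_l$ for all $l\ge1$, $w_l=w$ for all large $l$, and
\begin{align}
\sum_{l\ge1}4^{-l}H(\cP_l)&\le C+2\sum_{l\ge1}4^{-l}H(\cQ_l)\,,\label{eq:entropy}\\
\big(E_{l-1}|\ip{a}{\xi_l}|^p\big)^{1/p}&\le C\sqrt p\,\big(a^\top(I+K_l)^{-1}a\big)^{1/2}\quad\text{for all }a\in\R^D,\ p\ge2,\ l\ge1\,.\label{eq:moments}
\end{align}
\end{lemma}
\begin{proof}
Note that $T_l$ and $K_l$ are constant on the cells of $\cP_{l-1}$. Having constructed $\cP_{l-1}$, apply Lemma \ref{lem:cells} to the conditional law of $w$ on each cell of $\cP_{l-1}\vee\cQ_l$, with the matrix $M_l\coloneqq4^l(I+K_{l-1})$. The resulting pieces form $\cP_l$.

Put $K_{-1}\coloneqq0$. Since $\xi_l=2^lE_l(w-w_{l-1})$, Jensen's inequality and the moment bound from step $l-1$ give
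\[
\big(E_{l-1}|\ip{a}{\xi_l}|^p\big)^{1/p}\le C\sqrt p\,\big(a^\top(I+K_{l-2})^{-1}a\big)^{1/2}\,.
\]
For $l=1$ this follows instead from $\|w\|\le1$. Taking $p=2$ shows that $T_l\preceq CI$, and so $\Phi(T_l)\preceq CI$. Therefore $I+K_l\preceq C(I+K_{l-2})$, and \eqref{eq:moments} follows by inversion. The moment bound also gives $E\|w-w_l\|^2\le CD4^{-l}$. A filtration of a finite space is eventually constant, so $w_l=w$ for large $l$.

For the entropy, let $\tilde w_l\coloneqq E[w|\cP_{l-1}\vee\cQ_l]$. The matrix $M_l$ is constant on the cells of $\cP_{l-1}$, so Lemma \ref{lem:cells} and the orthogonality of martingale increments give
\begin{align*}
H(\cP_l)-H(\cP_{l-1})-H(\cQ_l)&\le E\big[(w_l-\tilde w_l)^\top M_l(w_l-\tilde w_l)\big]\\
&\le E\big[\xi_l^\top(I+K_{l-1})\xi_l\big]\\
&=E\tr T_l+E\tr(K_{l-1}T_l)\le C\,E\tr K_l\,.
\end{align*}
The last step uses $T_l\preceq CI$ and $\tr K_l=2\tr K_{l-1}+\tr T_l$. Solving this recursion for the trace,
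\[
\sum_{l\ge1}4^{-l}E\tr K_l=\sum_{l\ge1}\sum_{s=1}^l2^{s-l}E\|w_s-w_{s-1}\|^2\le2E\|w\|^2\le2\,.
\]
Finally, $\sum_{l\ge1}4^{-l}H(\cP_l)=\frac43\sum_{l\ge1}4^{-l}\big(H(\cP_l)-H(\cP_{l-1})\big)$, which proves \eqref{eq:entropy}.
\end{proof}

The matrices $K_l$ at least double at each step. A scalar sequence with this property is of order one for only a bounded number of steps. The following is a version of this fact for matrices that need not commute.

\begin{lemma}\label{lem:telescope}
Let $g(t)\coloneqq\min\{t,1/t\}^{1/4}$, with $g(0)=0$. If $0\preceq2K_l\preceq K_{l+1}$ for all $l\ge1$, then $\sum_{l\ge1}g(K_l)\preceq CI$.
\end{lemma}
\begin{proof}
The function $h(t)\coloneqq1-(1+t^{1/4})^{-1}$ takes values in $[0,1]$ and preserves the order on positive semidefinite matrices. With $s=t^{1/4}$,
\[
h(2t)-h(t)=\frac{(2^{1/4}-1)s}{(1+s)(1+2^{1/4}s)}\ge c\,g(t)\,.
\]
Hence $c\,g(K_l)\preceq h(2K_l)-h(K_l)\preceq h(K_{l+1})-h(K_l)$, and the sum telescopes.
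\end{proof}

We can now prove \eqref{eq:idea}, with an extra variance term that the application to convex losses requires.

\begin{proposition}\label{prop:square}
Take the filtration of Lemma \ref{lem:filtration} with $\Phi$ the identity. Let $\Sigma_l\coloneqq E_l[(w-w_l)(w-w_l)^\top]$, and define the random positive semidefinite quadratic form
\[
S(a)\coloneqq\sum_{l\ge0}4^l\big(\ip{a}{w-w_l}^2+a^\top\Sigma_la\big)\,.
\]
Then $Ee^{cS(a)}\le2$ whenever $\|a\|\le1$. Moreover, if $a_1,\dots,a_k$ lie in the unit ball and $1\le m\le k$, then
\begin{align}\label{eq:top}
E\max_{|J|\le m}\sum_{j\in J}S(a_j)\le Cm\log(ek/m)\,.
\end{align}
\end{proposition}
\begin{proof}
\emph{Step 1: conditional fourth moments.} Let $N_l(a)\coloneqq(E_{l-1}\ip{a}{\xi_l}^4)^{1/4}$. On a fixed cell of $\cP_{l-1}$, $N_l$ is a seminorm on $\R^D$ and $K_l$ is a fixed matrix. H\"older's inequality gives $\|X\|_4\le\|X\|_2^{1/3}\|X\|_8^{2/3}$ for any random variable $X$. Together with $T_l\preceq K_l$ and \eqref{eq:moments}, this yields
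\begin{align}\label{eq:two}
N_l(a)\le C(a^\top K_la)^{1/6}\|a\|^{2/3}\,,\qquad N_l(a)^2\le C\,a^\top(I+K_l)^{-1}a\,.
\end{align}
Decompose $a$ according to the spectrum of $K_l$. Let $a^+$ be the component for eigenvalues above $1$. For $r\ge0$, let $a^{(r)}$ be the component for eigenvalues in $(2^{-r-1},2^{-r}]$. The first bound in \eqref{eq:two} shows that $N_l$ vanishes on the kernel of $K_l$, and that
\[
\sum_{r\ge0}N_l(a^{(r)})\le C\sum_{r\ge0}2^{-r/6}\|a^{(r)}\|\le C\Big(\sum_{r\ge0}2^{-r/4}\|a^{(r)}\|^2\Big)^{1/2}.
\]
The second bound gives $N_l(a^+)^2\le C(a^+)^\top g(K_l)a^+$. By the triangle inequality, $N_l(a)^2\le Ca^\top g(K_l)a$. Lemma \ref{lem:telescope} now shows that, at every point of the probability space,
\begin{align}\label{eq:pathwise}
\sum_{l\ge1}N_l(a)^2\le C\|a\|^2\,.
\end{align}

\emph{Step 2: the first part of $S$.} Fix $a$ with $\|a\|\le1$ and put $X_l\coloneqq\ip{a}{\xi_l}$. By \eqref{eq:moments} there is a universal $c_0>0$ with $E_{l-1}e^{2c_0X_l^2}\le4$. Using $e^x\le1+xe^x$ and the Cauchy--Schwarz inequality,
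\[
E_{l-1}e^{c_0X_l^2}\le1+2c_0N_l(a)^2\le e^{2c_0N_l(a)^2}\,.
\]
Thus $\exp\big(c_0\sum_{s\le l}(X_s^2-2N_s(a)^2)\big)$ is a supermartingale, and \eqref{eq:pathwise} gives $E\exp(c_0\sum_lX_l^2)\le C$. We also have
\begin{align}\label{eq:average}
2^l(w-w_l)=\sum_{s>l}2^{l-s}\xi_s\,.
\end{align}
The weights in \eqref{eq:average} sum to one over $s$, and to at most one over $l$. Jensen's inequality therefore gives $\sum_l4^l\ip{a}{w-w_l}^2\le\sum_sX_s^2$.

\emph{Step 3: the second part of $S$.} The variable $z_l\coloneqq4^la^\top\Sigma_la$ is $\cP_l$-measurable, and
\[
z_l=\sum_{s>l}4^{l-s}E_lX_s^2\le\sum_{s>l}4^{l-s}E_lN_s(a)^2\,.
\]
By \eqref{eq:pathwise}, $E_r\sum_{l\ge r}z_l\le C$ for every $r$. We argue as in Khas'minskii's lemma, summing out the largest index repeatedly. For every integer $p\ge1$ this gives
\[
E\Big(\sum_lz_l\Big)^p\le p!\sum_{l_1\le\dots\le l_p}E[z_{l_1}\cdots z_{l_p}]\le p!\,C^p\,.
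\]
So $\sum_lz_l$ also has a bounded exponential moment. Combining the two parts by the Cauchy--Schwarz inequality, and then decreasing $c$ by Jensen's inequality, gives $Ee^{cS(a)}\le2$.

Finally, for any $t\ge0$ the left side of \eqref{eq:top} is at most
\[
mt+\sum_{j=1}^kE(S(a_j)-t)_+\le mt+2ke^{-ct}/c\,.
\]
Taking $t=c^{-1}\log(ek/m)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $F_1,\dots,F_n:\R^D\to\R$ be convex. Suppose that at every point of the unit ball, $F_i$ has a subgradient in the bounded set $A_i$. Then
\begin{align}\label{eq:width}
E\sup_{\|w\|\le1}\sum_{i=1}^n\sigma_iF_i(w)\le C\Big(\sum_{i=1}^n\gamma(A_i)^2\Big)^{1/2}.
\end{align}
In particular, if Assumption \ref{assump} holds and every $\phi_i$ is convex, then
\begin{align}\label{eq:convex}
\Rad\le C\sqrt{\frac{\log k}{n}}\,.
\end{align}
\end{theorem}
\begin{proof}
Let $w=w(\sigma)$ attain the supremum and put $f_i\coloneqq F_i(w)$. Let $v_i=v_i(\sigma)\in A_i$ be a subgradient of $F_i$ at $w$. Take the filtration of Proposition \ref{prop:square}.

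Fix $l$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\cP_l$, and let $w'=w(\sigma')$. By convexity, $F_i(w)-F_i(w')\le\ip{v_i}{w-w'}$. The pair $(w,w')$ is exchangeable, so
\begin{align}\label{eq:onesided}
E(f_i-E_lf_i)^2&=E\big(F_i(w)-F_i(w')\big)_+^2\\
&\le E\ip{v_i}{w-w'}^2=E\big[\ip{v_i}{w-w_l}^2+v_i^\top\Sigma_lv_i\big]\,.\notag
\end{align}
The last equality holds because, given $\sigma$, the vector $w'$ has mean $w_l$ and covariance $\Sigma_l$. The subgradient $v_i$ does not depend on $l$. Hence $\sum_l4^lV_l\le\sum_iES(v_i)$, and Lemma \ref{lem:chain} with \eqref{eq:entropy} gives
\begin{align}\label{eq:master}
E\ip{\sigma}{f}\le C\Big(\sum_{i=1}^nE\sup_{a\in A_i}S(a)\Big)^{1/2}.
\end{align}

Since $\sqrt S$ is a seminorm, $|\sqrt{S(a)}-\sqrt{S(b)}|^2\le S(a-b)$. Proposition \ref{prop:tal} therefore applies to $Y_a=\sqrt{cS(a)}$, and \eqref{eq:width} follows.

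Under Assumption \ref{assump}, the subgradients of a convex $\phi_i$ have $\ell_1$ norm at most one. We may then take $A_i$ to be the convex hull of $\{\pm a_{ij}:j\le k\}$. As $S$ is convex and even, $\sup_{A_i}S=\max_jS(a_{ij})$. Now \eqref{eq:convex} follows from \eqref{eq:master} and the case $m=1$ of \eqref{eq:top}.
\end{proof}

\subsection{Optimal-Transport Robust Training}\label{sec:dro}

In distributionally robust training the maximum over perturbations also involves an unbounded dual multiplier. Birrell and Shen \cite{BS} obtain radius-free bounds by controlling the transformed losses uniformly over this multiplier, in terms of supremum-norm covering numbers of the loss class. For linear predictors those numbers grow with the dimension. We combine their reduction with Proposition \ref{prop:square} to remove this dependence when each point has at most $k$ perturbations.

\begin{assumption}\label{assump:dro}
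Let $\mathcal Z=\{x\in\R^D:\|x\|\le1\}\times\mathcal Y$, where $\mathcal Y$ is Polish.
\begin{enumerate}
\item The loss $\ell(t,y)$ is measurable, is convex and $1$-Lipschitz in $t$, and satisfies $|\ell(0,y)|\le1$.
\item The cost $\rho:\mathcal Z^2\to[0,\infty]$ is lower semicontinuous and vanishes on the diagonal.
\item For each $z$ there are at most $k$ points $z'$ with $\rho(z,z')<\infty$, and they have the same label as $z$.
\end{enumerate}
\end{assumption}

For $r>0$, let $L_r(w;P)$ be the supremum of $E_Q\ell(\ip wx,y)$ over all $Q$ whose optimal transport cost from $P$, with respect to $\rho$, is at most $r$. Strong duality \cite{BM,ZYG}, in the form of \cite[Proposition 2.1]{BS}, states that
\begin{align}\label{eq:dual}
L_r(w;P)=\inf_{\lambda>0}\{\lambda r+E_P\psi_{w,\lambda}\}\,,\qquad
\psi_{w,\lambda}(z)\coloneqq\sup_{z'=(x',y')}\{\ell(\ip{w}{x'},y')-\lambda\rho(z,z')\}\,.
\end{align}

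\begin{theorem}\label{thm:dro}
Under Assumption \ref{assump:dro}, let $P_n$ be the empirical measure of $n$ independent draws from $P$. For either sign and every $t>0$, with probability at least $1-e^{-nt^2/8}$,
\[
\sup_{r>0,\ \|w\|\le1}\pm\big(L_r(w;P)-L_r(w;P_n)\big)\le C\sqrt{\frac{\log k}{n}}+t\,.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:dual}, the left side is at most $\sup_{w,\lambda}\pm(E_P-E_{P_n})\psi_{w,\lambda}$, and $|\psi_{w,\lambda}|\le2$. By McDiarmid's inequality and symmetrization, it suffices to prove the following for fixed $z_1,\dots,z_n$. For any choice of $w(\sigma)$ and $\lambda(\sigma)$, the vector $f_i\coloneqq\psi_{w,\lambda}(z_i)$ satisfies $E\ip\sigma f\le C\sqrt{n\log k}$.

List the perturbations of $z_i$ as $(x_{ij},y_i)$, $j\le k$, with repetitions if needed, and let $\rho_{ij}$ be their costs. A perturbation changes the loss by at most $2$, and $z_i$ itself has cost zero. Hence
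\[
\psi_{w,\lambda}(z_i)=\max_j\{\ell(\ip{w}{x_{ij}},y_i)-b_{ij}(\lambda)\}\,,\qquad b_{ij}(\lambda)\coloneqq\min\{\lambda\rho_{ij},2\}\,.
\]
Let $\tau(\lambda)\coloneqq n^{-1}\sum_{i,j}b_{ij}(\lambda)\in[0,2k]$. Every $b_{ij}$ is nondecreasing, so
\begin{align}\label{eq:offset}
\sum_i\max_j\big(b_{ij}(\lambda)-b_{ij}(\lambda')\big)^2\le n\min\{4,\,2|\tau(\lambda)-\tau(\lambda')|\}\,.
\end{align}
Let $l_0$ be the least positive integer with $4^{l_0}\ge\log k$. Take $\cQ_l$ to be trivial for $l<l_0$, and to be generated by $\lfloor8^l\tau(\lambda(\sigma))\rfloor$ for $l\ge l_0$. Then
\[
\sum_l4^{-l}H(\cQ_l)\le\sum_{l\ge l_0}4^{-l}\log(1+2k8^l)\le C\,.
\]

Apply Proposition \ref{prop:square} with these partitions. The function $\psi_{\cdot,\lambda}(z_i)$ is convex, with a subgradient $v_i$ at $w$ in the convex hull of $\{\pm x_{ij}\}_j$. For a conditionally independent copy $\sigma'$ as in \eqref{eq:onesided}, with $\lambda'=\lambda(\sigma')$,
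\[
f_i(\sigma)-f_i(\sigma')\le\ip{v_i}{w-w'}+\max_j|b_{ij}(\lambda)-b_{ij}(\lambda')|\,.
\]
The computation in \eqref{eq:onesided}, together with \eqref{eq:offset} and \eqref{eq:top}, gives
\[
\sum_l4^lV_l\le2\sum_iE\max_jS(x_{ij})+8n\sum_{l<l_0}4^l+4n\sum_{l\ge l_0}2^{-l}\le Cn\log k\,.
\]
Lemma \ref{lem:chain} and \eqref{eq:entropy} complete the proof.
\end{proof}

\subsection{Examples}\label{sec:examples}

The lower bounds in the first three examples hold for $k\ge8$ and $n\ge k\log_2^2k$, in sufficiently high dimension. They are proved in Appendix \ref{app}.

\begin{enumerate}
\item \emph{Maxima of hyperplanes.} Consider the functions $x\mapsto\max_{j\le k}\ip{w_j}{x}$ with $\|x\|\le1$ and all $\|w_j\|\le1$. The parameter has norm at most $\sqrt k$. After rescaling, \eqref{eq:convex} bounds the Rademacher complexity by $C\sqrt{k\log(k)/n}$, and this order is attained.

\item \emph{Multiclass and structured prediction.} The hinge loss $\max_j\{\Delta(y,j)+u_j-u_y\}$ is convex and $2$-Lipschitz in $\|u\|_\infty$, for any margins $\Delta$. So is the softmax loss $\theta\log\sum_je^{u_j/\theta}-u_y$, for any temperature $\theta>0$. Both satisfy \eqref{eq:convex}, as do their compositions with a scalar $1$-Lipschitz function \cite{LT}. The Crammer--Singer loss \cite{CS}, where $\Delta(y,j)=1_{j\ne y}$, attains this order with shared features.

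\item \emph{$k$-means.} Let the data and the centers $\mu_1,\dots,\mu_k$ lie in the unit ball of a separable Hilbert space. The distortion is
\[
q_\mu(x)\coloneqq\min_j\|x-\mu_j\|^2=\|x\|^2-\max_j\big\langle(\mu_j,\|\mu_j\|^2),(2x,-1)\big\rangle\,.
\]
The first example and symmetrization give
\begin{align}\label{eq:kmeans}
E\sup_\mu\,(E_P-E_{P_n})q_\mu\le C\sqrt{\frac{k\log k}{n}}\,,
\end{align}
and some $P$ attains this order. The same upper bound follows for the expected excess distortion of an empirical minimizer. This removes the factor $\log(n/k)$ from the bound of \cite{AC}.

\item \emph{Other norms on the scores.} Suppose that $\phi_i$ is convex and $1$-Lipschitz in $\ell_p$, where $2\le p<\infty$. Its set of subgradients with respect to $w$ has width at most $E\|(\ip{G}{a_{ij}})_j\|_p\le C\sqrt p\,k^{1/p}$. Thus \eqref{eq:width} gives $\Rad\le Ck^{1/p}\sqrt{p/n}$.
\end{enumerate}

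\section{Rademacher Bounds for Nonconvex Losses}

We now drop convexity. We also prove that all of the rates in Section 2.2 are attained.

\begin{theorem}\label{thm:nonconvex}
Under Assumption \ref{assump}, with $m=\min\{k,\lceil\log_2n\rceil\}$,
\begin{align}\label{eq:general}
\Rad\le C\sqrt{\frac{m\log(ek/m)}{n}}\,.
\end{align}
If the features are shared, then also
\begin{align}\label{eq:shared}
\Rad\le C\sqrt{\frac{\log k\cdot\log\min\{k,n\}}{n}}\,.
\end{align}
For all $2\le k\le2^{\sqrt n}$, each of \eqref{eq:convex}, \eqref{eq:general} and \eqref{eq:shared} is attained, up to a universal constant, by an instance that satisfies its hypotheses. The instance for \eqref{eq:convex} has shared features.
\end{theorem}
\begin{remark}
When $n\ge2^k$, the rate in \eqref{eq:general} is $\sqrt{k/n}$. For general features and large samples, Lipschitz continuity in the supremum norm thus gives no improvement over the bound of \cite{Maurer}. Either convexity or shared features improves the dependence on $k$ exponentially.
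\end{remark}

\subsection{Proof of Theorem \ref{thm:nonconvex}: General Features}

Let $w(\sigma)$ attain the supremum in \eqref{eq:rad}, and let $f_i$ be the $i$th loss at $w$. For any filtration, the loss at $w_l$ is a $\cP_l$-measurable approximation to $f_i$. Therefore
\begin{align}\label{eq:Vlip}
V_l\le\sum_{i=1}^nE\max_j\ip{a_{ij}}{w-w_l}^2\,.
\end{align}
Take the filtration of Proposition \ref{prop:square} and $L=\lceil\log_2n\rceil$. For fixed $i$ and $\sigma$, choose a maximizing index in \eqref{eq:Vlip} for each $l<L$. These indices form a set of size at most $m$, so \eqref{eq:top} gives
\[
\sum_{l<L}4^lV_l\le\sum_iE\max_{|J|\le m}\sum_{j\in J}S(a_{ij})\le Cnm\log(ek/m)\,.
\]
Similarly $4^LV_L\le\sum_iE\max_jS(a_{ij})\le Cn\log k$, and hence $nV_L\le C\log k$. Since $m\log(ek/m)\ge\log k$, Lemma \ref{lem:chain} proves \eqref{eq:general}.

\subsection{Proof of Theorem \ref{thm:nonconvex}: Shared Features}\label{sec:shared}

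The bound \eqref{eq:general} implies $\Rad\le C\sqrt{\log(k)\log(n)/n}$, so it remains to prove $\Rad\le C\log(k)/\sqrt n$. For a matrix $T$ on $\R^k\otimes\R^d$, let $T^{jj}$ be its $j$th diagonal block. Apply Lemma \ref{lem:filtration} with
\[
\Phi(T)\coloneqq I_k\otimes\frac1k\sum_{j=1}^kT^{jj}\,.
\]
Then $K_l=I_k\otimes\tilde K_l$, where $2\tilde K_l\preceq\tilde K_{l+1}$ and $\sum_jT_l^{jj}\preceq k\tilde K_l$. On each cell of $\cP_{l-1}$, consider the seminorm
\[
\tilde N_l(x)\coloneqq\Big(E_{l-1}\max_j\ip{e_j\otimes x}{\xi_l}^2\Big)^{1/2}.
\]
Bounding the maximum by the sum gives the first inequality below. Using \eqref{eq:moments} with $p=2+\log k$ gives the second:
\[
\tilde N_l(x)^2\le k\,x^\top\tilde K_lx\,,\qquad \tilde N_l(x)^2\le C\log(k)\,x^\top(I+\tilde K_l)^{-1}x\,.
\]
Apply the first to the spectral component of $x$ on which $\tilde K_l\le1/k$, and the second to the rest. This gives
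\[
\tilde N_l(x)^2\le C\log(k)\,x^\top\tilde g(\tilde K_l)x\,,\qquad\tilde g(t)\coloneqq\min\{kt,1,1/t\}\,.
\]

Let $r_*=\lceil\log_2k\rceil$. We claim that $\tilde g(t)\le2\sum_{r=0}^{r_*}g(2^rt)$. For $t\ge1$ use the term $r=0$, and for $t\le1/k$ use the term $r=r_*$. In between, use a term with $2^rt\in[1/2,2]$. Applying Lemma \ref{lem:telescope} to each sequence $(2^r\tilde K_l)_l$, we obtain $\sum_l\tilde N_l(x)^2\le C\log^2(k)\|x\|^2$. By \eqref{eq:Vlip}, \eqref{eq:average} and Jensen's inequality,
\[
\sum_{l\ge0}4^lV_l\le\sum_{i=1}^n\sum_{s\ge1}E\tilde N_s(x_i)^2\le Cn\log^2k\,.
\]
Lemma \ref{lem:chain} now proves \eqref{eq:shared}.

\subsection{Proof of Theorem \ref{thm:nonconvex}: Lower Bounds}

We use a multiscale version of the examples in which uniform convergence fails for stochastic convex optimization \cite{SSSS,Feldman}. Khintchine's inequality states that a sum of $N$ independent signs has expected absolute value at least $\sqrt{N/2}$. Consequently, if $\{1,\dots,n\}$ is split into $q\le n$ groups as evenly as possible, then
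\begin{align}\label{eq:groups}
\sum_{\text{groups }\Gamma}E\Big|\sum_{i\in\Gamma}\sigma_i\Big|\ge\frac12\sqrt{qn}\,.
\end{align}

Fix integers $L,b\ge1$ with $4^{L-1}b\le n$. Take an orthonormal basis $e_{l,\beta,s}$ indexed by a level $0\le l<L$, a block $1\le\beta\le4^l$, and a string $s\in\{\pm1\}^b$. A \emph{configuration} $\pi$ assigns a string $\pi(l,\beta)$ to each block. It defines the unit vector
\[
w^\pi\coloneqq L^{-1/2}\sum_{l,\beta}2^{-l}e_{l,\beta,\pi(l,\beta)}\,.
\]
For each level $l$, split the examples evenly into $4^lb$ groups, labelled by a block and a position in the string. Let $(\beta_l(i),t_l(i))$ be the label of the group containing $i$, and put
\[
f_i(\pi)\coloneqq\frac1{4\sqrt L}\sum_{l<L}2^{-l}\,\pi(l,\beta_l(i))_{t_l(i)}\,.
\]

Let the features of example $i$ be any list of basis vectors that contains $e_{l,\beta_l(i),s}$ for all $l$ and $s$. Suppose that $f_i(\pi)\ne f_i(\pi')$, and let $l$ be the first level at which $\pi$ and $\pi'$ differ on the block $\beta_l(i)$. Their score vectors then differ by at least $L^{-1/2}2^{-l}$ in the supremum norm. Summing a geometric series gives $|f_i(\pi)-f_i(\pi')|\le L^{-1/2}2^{-l}$. Thus $f_i(\pi)$ is a $1$-Lipschitz function of the score vector of $w^\pi$. By McShane's theorem it extends to a $1$-Lipschitz function $\phi_i$ on the whole score space.

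Each bit of $\pi$ can be matched to the sign of the sum over its group. By \eqref{eq:groups},
\begin{align}\label{eq:lower}
n\Rad\ge\frac1{4\sqrt L}\sum_{l<L}2^{-l}\cdot\frac12\sqrt{4^lbn}=\frac18\sqrt{Lbn}\,.
\end{align}

It remains to choose the parameters. In each case $b\le\log_2k\le\sqrt n$, so any $L\le L_n\coloneqq1+\lfloor\frac14\log_2n\rfloor$ is allowed. If fewer than $k$ scores are used, we add scores that the losses ignore.
\begin{enumerate}
\item \emph{General features.} Each example needs $L2^b$ scores. Take $L=\min\{L_n,\lfloor k/2\rfloor\}$ and $b=\lfloor\log_2(k/L)\rfloor$. Then $cm\le L\le m$ and $b\ge c\log(ek/m)$, so \eqref{eq:lower} matches \eqref{eq:general}.

\item \emph{Shared features.} Give every example the entire basis as its list. This is the shared model with $d=1$ and $x_i=1$, and it needs $2^b(4^L-1)/3$ scores. That number is at most $k$ for
\[
b=\max\{1,\lfloor\tfrac12\log_2k\rfloor\}\,,\qquad L=\min\{L_n,1+\lfloor\tfrac18\log_2k\rfloor\}\,.
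\]
Then \eqref{eq:lower} matches \eqref{eq:shared}.

\item \emph{Convex losses.} Use shared features with $L=1$ and $b=\lfloor\log_2k\rfloor$, so that the scores are indexed by strings. Replace the loss by $\phi_i(u)=\max\{u_s:s_{t_0(i)}=1\}$, which is convex and $1$-Lipschitz. Its value at $w=e_{0,1,s}$ is $(1+s_{t_0(i)})/2$. By \eqref{eq:groups}, $n\Rad\ge\frac14\sqrt{bn}$, which matches \eqref{eq:convex}.
\end{enumerate}
This completes the proof of Theorem \ref{thm:nonconvex}.\qed

\section{Conclusions}

We have determined the dimension-free Rademacher complexity of a Euclidean ball under losses of $k$ scores that are Lipschitz in the supremum norm. The factors of $\log n$ in earlier bounds can be removed if the loss is convex or the features are shared, and they cannot be removed in general.

Two questions remain. Our decomposition uses the Euclidean structure through the matrices $K_l$, and we have not extended it to $\ell_1$ or entropy constraints. For $k$-means, \eqref{eq:kmeans} is sharp for the uniform deviation, but for the minimax excess distortion it still exceeds the lower bound of order $\sqrt{k/n}$ from \cite{BLL} by a factor $\sqrt{\log k}$.

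\appendix

\section{Lower Bounds for the Examples}\label{app}

Let $k\ge8$, $b=\lfloor\log_2(k/4)\rfloor$ and $N=b\lfloor k/4\rfloor$. Consider a grid with $b$ rows and $N$ columns. It has $n_0=bN\le k\log_2^2k\le n$ cells. Take orthonormal vectors $e_u$ for the rows and $e'_v$ for the columns, and represent the cell $(u,v)$ by $x_{uv}=(e_u+e'_v)/\sqrt2$.

Let $U$ be any set of cells. We cover it by rectangles, as in Lupanov's construction \cite{Lup}. Sort the columns into at most $2^b$ classes according to the set of rows in which they meet $U$. Split each class into bundles of $b$ columns, with at most one smaller bundle. This writes $U$ as a union of at most $N/b+2^b\le k/2$ rectangles $A\times B$ with $|A|,|B|\le b$.

To each rectangle assign the vector $(\sum_{u\in A}e_u+\sum_{v\in B}e'_v)/\sqrt{2b}$, and add the further vector $\sum_{u=1}^be_u/\sqrt{2b}$. These vectors have norm at most one. Using one more orthogonal coordinate, extend them to unit vectors $w_j$, and repeat vectors as needed. Then
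\begin{align}\label{eq:grid}
\max_j\ip{w_j}{x_{uv}}=\frac{1+1_U(u,v)}{2\sqrt b}\,.
\end{align}

\begin{enumerate}
\item \emph{Maxima of hyperplanes.} Distribute the $n$ examples evenly over the cells, and let $U$ consist of the cells whose signs have a positive sum. By \eqref{eq:grid} and \eqref{eq:groups}, the Rademacher complexity is at least $\frac18\sqrt{n_0/(bn)}\ge c\sqrt{k\log(k)/n}$.

\item \emph{The Crammer--Singer loss.} The construction needs at most $k/2+1\le k-1$ vectors. Give every example the label $k$, set $w_k=0$, and divide the other vectors by $\sqrt k$. The Frobenius norm is then at most one, and the loss equals $1$ plus $k^{-1/2}$ times \eqref{eq:grid}. The previous bound becomes $c\sqrt{\log(k)/n}$.

\item \emph{$k$-means.} Let $P$ be uniform on the cells, and take $\mu_j=w_j$. Then $q_\mu=2-(1+1_U)/\sqrt b$ on the support of $P$. Let $U$ consist of the cells where $P_n$ exceeds $P$. If $Z$ is binomial with parameters $n$ and $1/n_0$, this gives
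\[
E\sup_\mu\,(E_P-E_{P_n})q_\mu\ge\frac{n_0}{2n\sqrt b}\,E|Z-EZ|\,.
\]
Since $n\ge n_0\ge2$, the variance of $Z$ is at least $n/(2n_0)$ and its fourth central moment is at most $4(n/n_0)^2$. H\"older's inequality gives $E|Z-EZ|\ge c\sqrt{n/n_0}$. The right side is therefore at least $c\sqrt{k\log(k)/n}$.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{AC} G. Appert and O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.
\bibitem{AAV} A. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem{AK} I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{AKM} I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. \emph{J. Mach. Learn. Res.}, 23, 2022.
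\bibitem{Austin} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.
\bibitem{BLL} P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem{BDL} G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem{BS} J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
\bibitem{BM} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cortes} C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. \emph{NeurIPS}, 2016.
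\bibitem{CS} K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. \emph{J. Mach. Learn. Res.}, 2, 2001.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem{FMN} C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{FR} D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{K} A. Kontorovich. Rademacher complexity of $k$-fold maxima of hyperplanes. Note, 2018.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
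\bibitem{Lei} Y. Lei, \"U. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem{Lup} O. B. Lupanov. On rectifier and contact-rectifier circuits. \emph{Dokl. Akad. Nauk SSSR}, 111, 1956.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{Mustafa} W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. \emph{IJCAI}, 2021.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{vH} R. van Handel. Chaining, interpolation, and convexity. \emph{J. Eur. Math. Soc.}, 20, 2018.
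\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZYG} L. Zhang, J. Yang, and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. \emph{Oper. Res.}, 73, 2025.
\end{thebibliography}

\end{document}
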